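# Crossing-over estimators: learning a language by recombining its sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that exchanging substrings between the sentences of an i.i.d. sample, with a Metropolis acceptance rule, produces fresh sentences in polynomial time for every distribution that has constituents in an information-theoretic sense. This covers all probabilistic context-free grammars and the uniform distribution on the sentences of given length of any context-free language, and no grammar has to be known. For context-free Markov substitute processes the resulting estimator reaches the minimax rate, and under a margin condition it can be built from the sample alone.

## 1 Introduction

Markov substitute processes were proposed as a way to learn a language from a sample of its sentences [Mainguy, 2014; Catoni and Mainguy, 2016]. They form exponential families, but the construction of their energy functions gives no algorithm. They do have a simple symmetry: two substitutable expressions can be exchanged between two sentences at no change in likelihood. One may therefore recombine the sample many times and take the law of a recombined sentence as an estimator. This idea goes back to [Catoni and Mainguy, 2013] and to the crossing-over dynamics of [Mainguy, 2014]. To our knowledge, no polynomial bound was known on the number of sentences and exchanges that it requires.

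We prove such a bound for a class much larger than the context-free models that motivated the idea. If the likelihood ratio of an exchange can be evaluated, it is enough that most sentences can be bracketed into expressions that depend moderately on their context (Theorem 3.2). In particular, random examples and membership queries suffice to sample almost uniformly from an unknown context-free language in polynomial time (Corollary 4.2). For context-free models with $d$ rules, ambiguous or not, the total variation risk has the optimal order $\sqrt{d/n}$ (Theorem 5.1). For Markov substitute processes with a margin, this rate is reached without any query (Proposition 5.3).

## 2 Definition of crossing-over estimators

We use the notation of [Catoni and Mainguy, 2016]. The dictionary $D$ is finite, with $|D|\ge2$. The set of non-empty strings is $D^+$, and $\ell(s)$ is the length of $s$. A context is a pair $x=(x_1,x_2)$ of possibly empty strings, and $\alpha(x,y)=x_1yx_2$ for $y\in D^+$.

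A set $B\subset D^+$ is a *Markov substitute set* of a probability measure $P$ on a given domain if there is a skew-symmetric function $\beta$ such that $P(\alpha(x,y'))=e^{\beta(y,y')}P(\alpha(x,y))$ whenever $y,y'\in B$ and both strings lie in the domain. This implies
$$
P(\alpha(x,y))\,P(\alpha(x',y'))=P(\alpha(x,y'))\,P(\alpha(x',y)),\qquad y,y'\in B, \tag{2.1}
$$
when the four strings lie in the domain.

In this section and the next, $P$ is any probability measure whose support $\mathscr D\subset D^+$ consists of sentences of length at most $L$, where $L\ge2$. We put $h=(L+1)\log|D|$, so that $\log|\mathscr D|\le h$.

An *occurrence* in a sentence $s$ is a pair $(x,y)$ with $\alpha(x,y)=s$. A *cut* of $s$ is a triple $(x,y_1,y_2)$ with $y_1,y_2\in D^+$ and $\alpha(x,y_1y_2)=s$. Its parent is the occurrence $(x,y_1y_2)$. Its children are the occurrences $(x\cdot y_2,y_1)$ and $(y_1\cdot x,y_2)$, where
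$$
x\cdot y_2=(x_1,y_2x_2),\qquad y_1\cdot x=(x_1y_1,x_2).
$$
We will often use two counting facts. A sentence of $\mathscr D$ has at most $L^2$ occurrences and at most $L^3$ cuts. A context occurring in $\mathscr D$ can be written in at most $L$ ways as $x\cdot y_2$, and in at most $L$ ways as $y_1\cdot x$. Let
$$
m(x,y)=P(\alpha(x,y)),\qquad c(x)=\sum_y m(x,y),\qquad \nu(y)=\sum_x m(x,y).
$$
These three measures have total mass at most $L^2$.

**Definition 2.1.** An *acceptance rule* is a function $a(x,y,x',y')\in[0,1]$ such that
$$
M(x,y,x',y')=m(x,y)\,m(x',y')\,a(x,y,x',y')
$$
is unchanged by exchanging $y$ with $y'$, and by exchanging $(x,y)$ with $(x',y')$. The *Metropolis rule* is the one for which
$$
M(x,y,x',y')=\min\{m(x,y)m(x',y'),\ m(x,y')m(x',y)\}.
$$
The *crossing-over dynamics* $S(t)=(S_1(t),\dots,S_n(t))$ starts from an i.i.d. sample $S(0)$ of $P$. For each $i<j$, each occurrence $(x,y)$ in $S_i$ and each occurrence $(x',y')$ in $S_j$, the pair $(S_i,S_j)$ is replaced by $(\alpha(x,y'),\alpha(x',y))$ at rate $a(x,y,x',y')/(n-1)$. The *crossing-over estimator* is
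$$
\widehat P_t=\mathbb E\Bigl[\frac1n\sum_{i=1}^n\delta_{S_i(t)}\Bigm|S(0)\Bigr].
$$

To draw from $\widehat P_t$, one runs the dynamics and returns one of the sentences at random. This takes on average at most $nL^4t/2$ proposed exchanges. The Metropolis rule, used for crossovers in [Liang and Wong, 2000], needs the values of $P$ only up to a constant factor. Exchanges inside a Markov substitute set need no value of $P$, because of (2.1).

We write $\mathrm{TV}$ for the total variation distance, which is half the $\ell^1$ distance.

**Proposition 2.1.** *The dynamics is reversible with respect to $\pi=P^{\otimes n}$. Hence $S(t)$ is an i.i.d. sample of $P$ at all times, and $\mathbb E\widehat P_t=P$. The risk $\mathbb E\,\mathrm{TV}(\widehat P_t,P)$ is non-increasing in $t$.*

*Proof.* Reversibility is the symmetry of $M$ in $y$ and $y'$. Let $\Pi_t$ be the semigroup, and let $g_s$ be the function giving the frequency of $s$ among $n$ sentences. The risk equals $\frac12\sum_s\|\Pi_t(g_s-P(s))\|_{L^1(\pi)}$, and $\Pi_t$ contracts $L^1(\pi)$. ∎

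At time $0$ the estimator is the empirical measure, whose risk is typically close to one. We want to know when it forgets the sample. The next definition gives our sufficient condition.

**Definition 2.2.** Let $K\ge1$. An occurrence is *$K$-free* if
$$
0<m(x,y)\le K\,c(x)\,\nu(y).
$$
A *bracketing* of a sentence is a binary tree of occurrences, obtained by cutting the sentence recursively down to single words. We denote by $b_K(P)$ the probability that a sentence drawn from $P$ has no bracketing made of $K$-free occurrences.

Freeness is an upper bound on the pointwise mutual information between an expression and its context. Locating constituents through mutual information is a classical idea [Magerman and Marcus, 1990]. The condition also arises directly from the dynamics. Against independent partners, an occurrence is exchanged at rate
$$
\frac{1}{m(x,y)}\sum_{x',y'}M(x,y,x',y')\le\frac{c(x)\nu(y)}{m(x,y)},
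$$
so that one which is not $K$-free moves at a rate less than $1/K$.

## 3 Crossing-over as a polynomial time estimator

The dynamics has conserved quantities, such as the word counts, so it does not converge to $\pi$ from a given sample. We study instead what the sample reveals about a few sentences at a later time $u$.

Assume that $n\ge8$ and write $S_i=S_i(u)$. Let $W_0$ be the empirical measure of $S(0)$, and let
$$
W_k=(W_0,S_{n-k+1},\dots,S_n),\qquad 0\le k\le n/2 .
$$
The dynamics commutes with permutations, so $S_1,\dots,S_{n-k}$ are exchangeable given $W_k$. Let $p_k$ be the conditional law of $S_1$ given $W_k$. For $0\le j\le3$ and $s_{1:j}\in\mathscr D^j$, let
$$
f_k(s_{1:j})=\frac{\mathbb P(S_{1:j}=s_{1:j}\mid W_k)}{P(s_1)\cdots P(s_j)} .
$$
This random function is symmetric in its arguments, and $\mathbb E f_k(s_{1:j})=1$. Finally put
$$
T_k=\mathbb E\,\mathrm{TV}(p_k,P),\qquad I_k=\mathrm I(S_1;W_k),
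$$
where $\mathrm I$ denotes mutual information.

The next lemma uses two known devices. Bounded entropy forces approximate local balance at some time, as in [Liu et al., 2024]. Conditioning on part of an exchangeable sequence makes the rest nearly pairwise independent, as in [Montanari, 2008; Raghavendra and Tan, 2012].

**Lemma 3.1.** *For any acceptance rule and any $t>0$, there is $u\in[0,t]$ such that the following hold for all $k$.*

1. *$\mathbb E\,\mathrm{TV}(\widehat P_t,P)\le T_0\le T_1\le\cdots$.*

2. *For $0\le j\le2$, any fixed $s_{1:j}\in\mathscr D^j$ and any fixed $g:\mathscr D\to[0,1]$,*
$$
\mathbb E\Bigl|\sum_sP(s)g(s)\bigl[f_k(s_{1:j},s)-f_k(s_{1:j})\bigr]\Bigr|\le n^{-1/2}. \tag{3.1}
$$

3. *We have*
$$
\mathbb E\sum_{x,y,x',y',s}M(x,y,x',y')P(s)\Bigl[\sqrt{f_k(\alpha(x,y),\alpha(x',y'),s)}-\sqrt{f_k(\alpha(x,y'),\alpha(x',y),s)}\Bigr]^2\le\frac ht, \tag{3.2}
$$
*and the same bound holds with the third sentence $s$ removed.*

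4. *$0\le I_k\le h$, and $\mathrm I(S_1;S_2\mid W_k)=I_{k+1}-I_k$ when $k+1\le n/2$.*

*Proof.* Since $p_0=\widehat P_u$, the first point follows from Proposition 2.1 and Jensen's inequality. The fourth follows from the chain rule and exchangeability.

By Bayes' formula, the left-hand side of (3.1) is
$$
\mathbb E\Bigl[\,\bigl|\mathbb E[g(S_{j+1})-P(g)\mid W_k,S_{1:j}]\bigr|\Bigm|S_{1:j}=s_{1:j}\Bigr].
$$
By exchangeability, we may replace $g(S_{j+1})$ by the average of $g(S_i)$ over $j<i\le n-k$. Given $S_{1:j}$ alone, this is an average of at least $n/4$ independent variables with mean $P(g)$ and variance at most $1/4$. Jensen's inequality gives (3.1).

Only the third point requires a choice of $u$. Let $F_u$ be the density with respect to $\pi$ of the law of $S(u)$ given $W_0$. For $F\ge0$ on $\mathscr D^n$, put
$$
\mathscr E(F)=\sum M(x,y,x',y')P^{\otimes(n-2)}(s_{3:n})\Bigl[\sqrt{F(\alpha(x,y),\alpha(x',y'),s_{3:n})}-\sqrt{F(\alpha(x,y'),\alpha(x',y),s_{3:n})}\Bigr]^2 .
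$$
As $F_u$ is symmetric, the Dirichlet form of $\sqrt{F_u}$ equals $\frac n4\mathscr E(F_u)$. The inequality $(v-w)\log(v/w)\ge4(\sqrt v-\sqrt w)^2$ therefore gives
$$
\frac{d}{du}\pi(F_u\log F_u)\le-n\,\mathscr E(F_u),\qquad u>0 .
$$
Relative entropy is non-negative, and $\mathbb E\,\pi(F_0\log F_0)=\mathrm I(S(0);W_0)\le nh$. Hence $\mathbb E\,\mathscr E(F_u)\le h/t$ for some $u\le t$.

Let $F^{(j)}$ be the $\pi$-average of $F_u$ over the coordinates $j+1,\dots,n-k$. Given $W_0$, the last $k$ sentences have density $F^{(0)}$, and $f_k(s_{1:j})=F^{(j)}/F^{(0)}$. The two sums to be bounded are thus $\mathbb E\,\mathscr E(F^{(3)})$ and $\mathbb E\,\mathscr E(F^{(2)})$. Both are at most $\mathbb E\,\mathscr E(F_u)$, because $(v,w)\mapsto(\sqrt v-\sqrt w)^2$ is convex. ∎

We can now state the main result. It holds for every $P$.

**Theorem 3.2.** *Use the Metropolis rule. Let $n\ge8$, $t>0$ and $\eta=\sqrt{6h/\min(n,t)}$. For all $K\ge1$ and $0<\delta<1$,*
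$$
\mathbb E\,\mathrm{TV}(\widehat P_t,P)\le b_K(P)+9L^5\delta+14\,|D|\,K^4L^7\delta^{-9}\eta .
$$
*In particular, the risk is at most $b_K(P)+\epsilon$ as soon as $n$ and $t$ exceed a fixed polynomial in $K$, $L$, $|D|$ and $1/\epsilon$.*

*Proof.* Take $u$ as in Lemma 3.1. There is $k<\lfloor n/2\rfloor$ with $I_{k+1}-I_k\le3h/n$. Fix it, and write $f=f_k$. Pinsker's inequality gives
$$
\mathbb E\sum_{s,s'}P(s)P(s')\,|f(s,s')-f(s)f(s')|\le\eta. \tag{3.3}
$$
Since $\sum M\le L^4$ and $\mathbb Ef=1$, the Cauchy–Schwarz inequality turns (3.2) into
$$
\mathbb E\sum M(x,y,x',y')P(s)\,\bigl|f(\alpha(x,y),\alpha(x',y'),s)-f(\alpha(x,y'),\alpha(x',y),s)\bigr|\le L^2\eta. \tag{3.4}
$$
It is enough to bound $T_k=\mathbb E\sum_sP(s)(1-f(s))_+$. We will attach to most expressions $y$ an average $\phi(y)$ of $f$ over their contexts. We then show that $\phi$ is almost multiplicative, and almost equal to one on words.

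We write free for $K$-free, and call a cut free when its parent and both its children are free. For a word $y$, let $X(y)$ be the set of contexts in which it is free. For $y=y_1y_2$, let $X(y_1,y_2)$ be the set of $x$ such that $(x,y_1,y_2)$ is a free cut. Call such a set $X$ *heavy* if
$$
\sum_{x\in X}m(x,y)\ge\delta\,\nu(y)>0 .
$$
Define *good* expressions by induction on their length. A word $y$ is good if $X(y)$ is heavy. A longer expression $y$ is good if it splits as $y_1y_2$ with $y_1,y_2$ good and $X(y_1,y_2)$ heavy. In that case we choose one such splitting and put $X(y)=X(y_1,y_2)$.

For good $y$, let $\kappa(\cdot\mid y)$ be the probability measure on $X(y)$ proportional to $m(\cdot,y)$. Heaviness and freeness give
$$
\nu(y)\,\kappa(x\mid y)\le\delta^{-1}m(x,y),\qquad \kappa(x\mid y)\le K\delta^{-1}c(x). \tag{3.5}
$$
None of these objects is random. We set
$$
\phi(y)=\sum_x\kappa(x\mid y)\,f(\alpha(x,y)).
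$$

**Lemma 3.3.** *Let $\mathscr T$ be a set of cuts $(x,y_1,y_2)$ whose two children are free and such that $y_1$ and $y_2$ are good. Put $\lambda(x,y_1,y_2)=m(x,y_1y_2)\mathbf 1_{\mathscr T}(x,y_1,y_2)$. Then*
$$
\mathbb E\sum_{y_1,y_2}\Bigl|\sum_x\lambda(x,y_1,y_2)\bigl[f(\alpha(x,y_1y_2))-\phi(y_1)\phi(y_2)\bigr]\Bigr|\le\zeta,
$$
*where $\zeta=4L^5\delta^2+6K^4L^7\delta^{-8}\eta$.*

*Proof.* We bring in two auxiliary sentences, which carry off $y_1$ and $y_2$ in two exchanges. The successive triples of sentences are
$$
\begin{aligned}
\sigma^0&=\bigl(\alpha(x,y_1y_2),\ \alpha(x',z_1),\ \alpha(x'',z_2)\bigr),\\
\sigma^1&=\bigl(\alpha(x,z_1y_2),\ \alpha(x',y_1),\ \alpha(x'',z_2)\bigr),\\
\sigma^2&=\bigl(\alpha(x,z_1z_2),\ \alpha(x',y_1),\ \alpha(x'',y_2)\bigr).
\end{aligned}
$$
To the seven variables we give the weight
$$
\Gamma=\lambda(x,y_1,y_2)\kappa(x'\mid y_1)\kappa(x''\mid y_2)\cdot
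\frac{\lambda(x,z_1,y_2)\kappa(x'\mid z_1)}{Z_1(x,y_2,x')}\cdot
\frac{\lambda(x,z_1,z_2)\kappa(x''\mid z_2)}{Z_2(x,z_1,x'')},
$$
where
$$
Z_1(x,y_2,x')=\sum_z\lambda(x,z,y_2)\kappa(x'\mid z),\qquad Z_2(x,z_1,x'')=\sum_z\lambda(x,z_1,z)\kappa(x''\mid z).
$$
We set $\Gamma=0$ when a factor of the numerator vanishes. Otherwise both denominators are positive.

In words, we start from the measure $\lambda\kappa\kappa$ on $(x,y_1,y_2,x',x'')$ and resample first $y_1$, then $y_2$, from their conditional laws. So $(x,y_1,y_2,x',x'')$ and $(x,z_1,y_2,x',x'')$ both have marginal $\lambda\kappa\kappa$. In particular $Z_1$ and $Z_2$ are marginals of $\Gamma$.

Let $\Gamma'$ be the restriction of $\Gamma$ to the set where
$$
Z_1\ge\delta^2c(x\cdot y_2)\,c(x')\quad\text{and}\quad Z_2\ge\delta^2c(z_1\cdot x)\,c(x'').
$$
The sums $\sum_{x,y_2}c(x\cdot y_2)$ and $\sum_{x,z_1}c(z_1\cdot x)$ both equal the mean number of cuts in a sentence. The mass of $\Gamma-\Gamma'$ is therefore at most $2L^5\delta^2$.

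Put $\Lambda=K^2\delta^{-4}$. On the support of $\Gamma'$, freeness of the children gives $\lambda(x,z,y_2)\le Kc(x\cdot y_2)\nu(z)$ and $\lambda(x,z_1,z)\le Kc(z_1\cdot x)\nu(z)$. With (3.5), this yields
$$
\frac{\lambda(x,z,y_2)\,\kappa(x'\mid y_1)\kappa(x'\mid z_1)}{Z_1}\le\Lambda\,m(x',z),\qquad z\in\{y_1,z_1\},
$$
$$
\frac{\lambda(x,z_1,z')\,\kappa(x''\mid y_2)\kappa(x''\mid z_2)}{Z_2}\le\Lambda\,m(x'',z'),\qquad z'\in\{y_2,z_2\}.
$$
Take $(z,z')$ equal in turn to $(z_1,z_2)$, $(y_1,z_2)$ and $(y_1,y_2)$. Each time one factor $\lambda$ of $\Gamma$ remains, and it is at most the probability of the first sentence of $\sigma^0$, $\sigma^1$, $\sigma^2$ respectively. Hence
$$
\Gamma'\le\Lambda^2P^{\otimes3}(\sigma^j),\qquad j=0,1,2. \tag{3.6}
$$

For a function $g$ of the seven variables, let $\Gamma[g]$ be the function of $(y_1,y_2)$ obtained by summing $\Gamma g$ over the other five. Define $\Gamma'[g]$ likewise. In the norm $\mathbb E\sum_{y_1,y_2}|\cdot|$, we have to bound the distance between the two ends of the sequence
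$$
\begin{gathered}
\Gamma[f(\sigma^0_1)],\quad \Gamma'[f(\sigma^0_1)],\quad \Gamma'[f(\sigma^0_1,\sigma^0_2)],\quad \Gamma'[f(\sigma^0)],\quad \Gamma'[f(\sigma^1)],\\
\Gamma'[f(\sigma^2)],\quad \Gamma'[f(\sigma^2_2,\sigma^2_3)],\quad \Gamma[f(\sigma^2_2,\sigma^2_3)],\quad \Gamma[f(\sigma^2_2)f(\sigma^2_3)].
\end{gathered}
$$

*Two steps change the measure.* Each costs at most $2L^5\delta^2$, because $\mathbb Ef=1$.

*Three steps add or remove a sentence.* The seven variables fall into three groups, one for each sentence of the relevant triple, $\sigma^0$ or $\sigma^2$. The group of the sentence added or removed is $(x',z_1)$, $(x'',z_2)$ or $(x,z_1,z_2)$. It contains neither $y_1$ nor $y_2$, so we can fix the two other groups and sum over this one inside the absolute value.

By (3.6), the resulting weight of a sentence $s$ is at most $\Lambda^2P(s)$, times the probabilities of the two other sentences, times the number of occurrences or cuts of $s$. Apply (3.1), and then sum over the two fixed groups. The three multiplicities have product at most $L^3L^2L^2$, so each step costs at most $\Lambda^2L^7\eta$.

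*Two steps are exchanges.* By (3.6) and the definition of the Metropolis rule,
$$
\Gamma'\le\Lambda^2M(x\cdot y_2,y_1,x',z_1)\,P(\sigma^0_3),\qquad \Gamma'\le\Lambda^2M(z_1\cdot x,y_2,x'',z_2)\,P(\sigma^1_2).
$$
Each term of (3.4) arises from at most $L\cdot L^2$ values of the seven variables. So each step costs at most $\Lambda^2L^5\eta$.

*The last step factorizes $f$.* We have
$$
\sum_x\lambda(x,y_1,y_2)\le K\nu(y_1)\sum_xc(x\cdot y_2)=K\nu(y_1)\sum_{x,z}m(z\cdot x,y_2)\le KL\,\nu(y_1)\nu(y_2).
$$
By (3.5), the marginal of $\Gamma$ on $(x',y_1,x'',y_2)$ is thus at most $KL\delta^{-2}m(x',y_1)m(x'',y_2)$. By (3.3), the step costs at most $KL^5\delta^{-2}\eta$.

The eight costs add up to at most $\zeta$. ∎

We return to the theorem. A free word or a free cut of a sentence determines a set $X(y)$ or $X(y_1,y_2)$. The mean number of those for which this set is not heavy is at most $\delta L\sum_y\nu(y)\le\delta L^3$. So, with probability at least $1-b_K(P)-\delta L^3$, a sentence has a free bracketing in which all these sets are heavy. All the expressions of such a bracketing are good, by induction. Let $\mathscr D_0$ be the set of these sentences, and fix such a bracketing for each.

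For a good expression $y$, put $e(y)=|\phi(y)-1|$ if $y$ is a word. Otherwise put $e(y)=|\phi(y)-\phi(y_1)\phi(y_2)|$, with the chosen splitting. For $s\in\mathscr D_0$, define $e_0(s)$ in the same way, with $f(s)$ in place of $\phi(y)$ and with the top cut of its bracketing. For non-negative numbers,
$$
(1-vw)_+\le(1-v)_++(1-w)_+ . \tag{3.7}
$$
Applying this recursively along the chosen splittings bounds $(1-f(s))_+$ by $e_0(s)$ plus a sum of terms $e(y)$ over distinct occurrences in $s$. Therefore
$$
T_k\le b_K(P)+\delta L^3+\mathbb E\sum_{s\in\mathscr D_0}P(s)e_0(s)+\mathbb E\sum_{y\text{ good}}\nu(y)e(y).
$$

Lemma 3.3, applied to the top cuts, bounds by $\zeta$ the part of the first sum coming from sentences of length at least two. Next apply it to the cuts $(x,y_1,y_2)$ where $y_1y_2$ is the chosen splitting of a good $y$ and $x\in X(y)$. Since $X(y)$ is heavy, this bounds the corresponding part of the second sum by $\zeta/\delta$.

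Words are handled by (3.1) with $j=0$. Each contributes at most $\eta$ to the first sum. In the second sum,
$$
\nu(y)(\phi(y)-1)=\sum_x\nu(y)\kappa(x\mid y)\bigl[f(\alpha(x,y))-1\bigr],
$$
and a sentence $s$ receives weight at most $LP(s)/\delta$ by (3.5). So each word contributes at most $L\eta/\delta$. Altogether
$$
T_k\le b_K(P)+\delta L^3+2\zeta/\delta+2|D|L\eta/\delta,
$$
which gives the stated bound. The last assertion follows by taking $\delta=\epsilon/(18L^5)$. ∎

## 4 Examples

### 4.1 Context-free structures

Consider a grammar in Chomsky normal form, with $d$ rules of the form $A\to B_1B_2$ or $A\to w$. We assume that the start symbol $A_0$ is on no right-hand side, that every rule is used in some parse, and that every word of $D$ appears in a rule. The grammar may be ambiguous. Let $Y_A$ be the set of strings derived from $A$, and let $X_A$ be the set of contexts $x$ such that $A_0$ derives $x_1Ax_2$.

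**Definition 4.1.** A probability measure $Q$ with support $Y_{A_0}$ is a *context-free measure* for this grammar in either of two cases.

- (a) Each $Y_A$ is a Markov substitute set of $Q$ on the domain $Y_{A_0}$.
- (b) $Q$ is the law of the sentence produced by a probabilistic context-free grammar with these rules.

**Proposition 4.1.** *Let $Q$ be a context-free measure, and let $P=Q(\,\cdot\mid\ell\in\mathscr L)$, where $\mathscr L\subset\{1,\dots,L\}$ has positive probability. Then $b_K(P)\le dL^2/\sqrt K$.*

*Proof.* In case (a), choose one parse for each sentence. In case (b), take the random derivation. Fix a non-terminal $A$ and a length $j$, and consider the pairs $(x,y)\in X_A\times Y_A$ with $\ell(y)=j$ and $\ell(x_1x_2)+j\in\mathscr L$. They form a product set.

On this set there is a product measure $w\le m$ such that $w(x,y)$ bounds the probability that $(x,y)$ is a node of the parse labelled $A$. In case (a), take the restriction of $m$, which is a product by (2.1). In case (b), take
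$$
w(x,y)=\mathrm{out}_A(x)\,\mathrm{in}_A(y)/Q(\ell\in\mathscr L). \tag{4.1}
$$
Here $\mathrm{in}_A(y)$ is the total weight of the derivations of $y$ from $A$, and $\mathrm{out}_A(x)$ is that of the derivations of $x_1Ax_2$ from $A_0$.

Let $\omega$ be the mass of $w$. The marginals of $w$ are at most $c$ and $\nu$, so that $\omega\,w(x,y)\le c(x)\nu(y)$. On occurrences that are not $K$-free we thus have $w\le m/(K\omega)$. Their $w$-mass is at most
$$
\min\{\omega,\ L^2/(K\omega)\}\le L/\sqrt K .
$$
It remains to sum over the at most $dL$ pairs $(A,j)$. ∎

**Corollary 4.2.** *Let $P$ be uniform on the sentences of length $L$ of an unknown context-free grammar with at most $d$ rules. Starting from an i.i.d. sample of $P$, propose exchanges of arbitrary substrings, and keep an exchange exactly when both new strings are sentences of length $L$. For $n$ and $t$ polynomial in $d$, $L$ and $1/\epsilon$,*
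$$
\mathbb E\,\mathrm{TV}(\widehat P_t,P)\le\epsilon .
$$
*Each draw from $\widehat P_t$ is grammatical, and takes polynomial expected time with a membership oracle.*

*Proof.* The measure on $Y_{A_0}$ proportional to $(2|D|)^{-\ell(s)}$ falls under case (a), and $P$ is its conditional law given $\ell=L$. The stated rule is the Metropolis rule. Apply Theorem 3.2 and Proposition 4.1 with $K=(2dL^2/\epsilon)^2$. ∎

In the same way, a sample and an oracle for unnormalized sentence probabilities suffice for every probabilistic context-free grammar, conditioned on length at most $L$. No separation, rank or unambiguity assumption is needed.

### 4.2 Links with Markov chains

Markov chains, hidden Markov chains and weighted automata with $r$ states satisfy the following rank condition, even when some weights are negative.

**Proposition 4.3.** *Let $P$ be supported by $D^L$. Assume that for each $j$ the matrix $\bigl(P(yz)\bigr)$, indexed by $y\in D^j$ and $z\in D^{L-j}$, has rank at most $r$. Then $b_K(P)\le L(r+|D|)/K$.*

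*Proof.* Let $\mu(x,y)$ be a joint law of rank at most $r$. We use the classical maximal volume argument. Among the conditional laws $\mu(\cdot\mid x)$, choose a basis of their span with maximal volume. By Cramer's rule, every conditional law has coordinates in $[-1,1]$ in this basis. So $\mu(y\mid x)\le g(y)$, where $g$ is the sum of the basis vectors. It follows that
$$
\mu\bigl\{(x,y):\mu(y\mid x)>K\mu(y)\bigr\}\le\sum_yg(y)/K\le r/K .
$$
Now bracket each sentence by its prefixes and its single words. For a fixed interval of positions, $c$ is the marginal law of the context, and $\nu$ dominates the marginal law of the expression. The rank is at most $r$ for a prefix and at most $|D|$ for a word. A union bound concludes. ∎

### 4.3 A language without constituents

Some assumption on $P$ is necessary. Let $P$ be uniform on the strings $ww$ with $w\in\{0,1\}^k$, each letter being marked with its position. An accepted exchange must use the same interval in both sentences. If this interval has length at most $k$, the two expressions must be equal. If it is longer, the two contexts must be equal. The sample is therefore only permuted, and $\widehat P_t$ remains the empirical measure for all $t$.

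## 5 The minimax rate for context-free models

### 5.1 The rate of crossing-over

The exponents in Theorem 3.2 are large. When there is an underlying grammar, a different argument gives the exact order of the risk.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $Q$ be a context-free measure for a grammar with $d$ rules. Assume that $L\ge2$ and*
$$
\tau:=\sum_{\ell(s)>L/2}\ell(s)^3Q(s)\le n^{-2},\qquad n\ge(dL)^C,\qquad t\ge n^2. \tag{5.1}
$$
*Run the dynamics for $P=Q(\,\cdot\mid\ell\le L)$ with the Metropolis rule. In case (a), one may use instead any acceptance rule that equals one whenever $y$ and $y'$ lie in a common $Y_A$ and the four sentences lie in $\mathscr D$. Then*
$$
\mathbb E\,\mathrm{TV}(\widehat P_t,Q)\le C\sqrt{d/n}.
$$

For a finite language, one can take $L$ to be twice the maximal length. When the length has an exponential tail, $L$ of order $\log n$ is enough.

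No estimator using the sample and the acceptance probabilities has a better worst-case rate. Indeed, the grammar with $d$ rules $A_0\to w$ carries all fully supported laws on $d$ words, and its acceptance probabilities all equal one. The minimax risk for these laws is of order $\sqrt{d/n}$ [Han et al., 2015].

*Proof.* We treat case (a) first. There the Metropolis rule is one of the rules allowed, by (2.1). For a probability measure $p$ on $\mathscr D$ and a rule $r:A\to B_1B_2$, put
$$
\hat\nu_A=\sum_{x\in X_A,\,y\in Y_A}p(\alpha(x,y)),\qquad
\hat q_A(y)=\hat\nu_A^{-1}\sum_{x\in X_A}p(\alpha(x,y)),\quad y\in Y_A,
$$
$$
\hat\nu_r=\sum_{x\in X_A,\ y_1\in Y_{B_1},\ y_2\in Y_{B_2}}p(\alpha(x,y_1y_2)).
$$
For a rule $r:A\to w$, put $\hat\nu_r=\hat\nu_A\hat q_A(w)$. If $\hat\nu_A=0$, let $\hat q_A$ be any probability measure on $Y_A$. The same symbols without hats refer to $Q$, and they are positive and finite. Let
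$$
\chi=\sum_A\frac{(\hat\nu_A-\nu_A)^2}{\nu_A}+\sum_r\frac{(\hat\nu_r-\nu_r)^2}{\nu_r}.
$$
For a measure $\mu$ on $\mathscr D^2$, we measure the failure of the exchange symmetry by
$$
\mathscr H_A(\mu)=\sum_{x,x'\in X_A,\ y,y'\in Y_A}\Bigl[\sqrt{\mu(\alpha(x,y),\alpha(x',y'))}-\sqrt{\mu(\alpha(x,y'),\alpha(x',y))}\Bigr]^2,
$$
and we set
$$
\Delta=2L\sum_{A\to B_1B_2}\Bigl[\mathscr H_{B_1}(p\otimes p)^{1/2}+\mathscr H_{B_2}(p\otimes p)^{1/2}\Bigr].
$$
Choose one parse for each sentence, and let $U(s)\in\mathbb N^d$ count the rules that it uses. Let $\mathscr V$ be the class of sets $\{s:\langle\theta,U(s)\rangle<0\}$, $\theta\in\mathbb R^d$. These play the role of the test sets of [Yatracos, 1985].

**Lemma 5.2.** *For every probability measure $p$ on $\mathscr D$,*
$$
\mathrm{TV}(p,Q)\le\sup_{V\in\mathscr V}\bigl(Q(V)-p(V)\bigr)+3\Delta+16L\chi+\tau .
$$

*Proof.* Let $m_A(x,y)=p(\alpha(x,y))$ on $X_A\times Y_A$, and let $\hat c_A$ be its marginal on contexts. We have
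$$
\hat\nu_A\bigl[m_A(x,y)-\hat c_A(x)\hat q_A(y)\bigr]=\sum_{x',y'}\bigl[m_A(x,y)m_A(x',y')-m_A(x,y')m_A(x',y)\bigr].
$$
The Cauchy–Schwarz inequality gives $\|m_A-\hat c_A\otimes\hat q_A\|_1\le2\mathscr H_A(p\otimes p)^{1/2}$.

For $r:A\to B_1B_2$, let $m_r(x,y_1,y_2)=p(\alpha(x,y_1y_2))$ on $X_A\times Y_{B_1}\times Y_{B_2}$. Let $R_i$ be the operator that sums out $y_i$ and multiplies by $\hat q_{B_i}(y_i)$. The contexts $x\cdot y_2$ and $y_1\cdot x$ lie in $X_{B_1}$ and $X_{B_2}$, and each context occurring in $\mathscr D$ arises in at most $L$ ways. So
$$
\|m_r-R_im_r\|_1\le2L\,\mathscr H_{B_i}(p\otimes p)^{1/2}.
$$
Since $R_1$ contracts $\ell^1$, the sum of these two bounds controls $\|m_r-R_1R_2m_r\|_1$. Summing out $x$, we obtain
$$
\sum_{r,y_1,y_2}|G_r(y_1,y_2)|\le\Delta,\qquad
G_r(y_1,y_2)=\hat\nu_A\hat q_A(y_1y_2)-\hat\nu_r\hat q_{B_1}(y_1)\hat q_{B_2}(y_2). \tag{5.2}
$$
With $Q$ in place of $p$, the factorizations are exact by (2.1), so the analogue of $G_r$ vanishes.

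A node $v$ of the chosen parse of $s$ has a label $A_v$, a rule $r_v$ and a string $y_v$. If it is internal, write $G_v$ for the corresponding value of $G_{r_v}$. Let $\widehat Q_v$ be the product of the ratios $\hat\nu_r/\hat\nu_A$ over the nodes of the subtree at $v$, with $0/0=0$. Let $\widehat Q(s)$ be its value at the root. By the exact identity for $Q$, the same product without hats equals $q_{A_v}(y_v)$. Note also that $q_{A_0}=Q$ and $\hat q_{A_0}=p$. We now compare $p$ with $\widehat Q$ from both sides.

If $p(s)>0$, then
$$
\frac{\widehat Q(s)}{p(s)}=\prod_{v\text{ internal}}\Bigl(1-\frac{G_v}{\hat\nu_{A_v}\hat q_{A_v}(y_v)}\Bigr),
$$
and the factors are non-negative. Under $p$, the mean number of nodes with given $(r,y_1,y_2)$ is at most $\hat\nu_A\hat q_A(y_1y_2)$. So (3.7) and (5.2) give
$$
\sum_s\bigl(p(s)-\widehat Q(s)\bigr)_+\le\Delta. \tag{5.3}
$$

For the other side, call $s$ *regular* if $\ell(s)\le L$ and
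$$
\sum_v\Bigl(\Bigl|\frac{\hat\nu_{r_v}}{\nu_{r_v}}-1\Bigr|+\Bigl|\frac{\hat\nu_{A_v}}{\nu_{A_v}}-1\Bigr|\Bigr)\le\frac12 .
$$
When $\ell(s)\le L$, this sum has at most $4L$ terms. Under $Q$, the mean number of nodes with rule $r$ is at most $\nu_r$, and with label $A$ at most $\nu_A$. By the Markov and Cauchy–Schwarz inequalities, the sentences that are not regular have $Q$-probability at most $16L\chi+\tau$.

In a regular sentence, $\hat\nu_{A_v}\widehat Q_v\ge\frac12\nu_{A_v}q_{A_v}(y_v)$ at every node. Put $\psi_v=\hat q_{A_v}(y_v)/\widehat Q_v$. It equals one at the leaves. At an internal node with children $v_1,v_2$, we have $\psi_v-\psi_{v_1}\psi_{v_2}=G_v/(\hat\nu_{A_v}\widehat Q_v)$. By (3.7),
$$
\Bigl(1-\frac{p(s)}{\widehat Q(s)}\Bigr)_+\le2\sum_{v\text{ internal}}\frac{|G_v|}{\nu_{A_v}q_{A_v}(y_v)} .
$$
Under $Q$, the mean number of nodes with given $(r,y_1,y_2)$ is at most $\nu_Aq_A(y_1y_2)$. Hence
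$$
\sum_{s\text{ regular}}Q(s)\Bigl(1-\frac{p(s)}{\widehat Q(s)}\Bigr)_+\le2\Delta. \tag{5.4}
$$

Let $V=\{\widehat Q<Q\}$. On $V$ we have $(Q-p)_+\le(Q-p)+(p-\widehat Q)_+$. Outside $V$ we have $(Q-p)_+\le Q\,(1-p/\widehat Q)_+$. With (5.3) and (5.4), this gives
$$
\mathrm{TV}(p,Q)\le Q(V)-p(V)+3\Delta+16L\chi+\tau .
$$
Finally, $\widehat Q(s)/Q(s)=\prod_r\xi_r^{U_r(s)}$ for some $\xi_r\ge0$. So $V\in\mathscr V$ when all the $\xi_r$ are positive, and otherwise $V$ is an increasing limit of members of $\mathscr V$. ∎

Take $u$ as in Lemma 3.1 and $k+1\le n/2$. We apply Lemma 5.2 to $p=p_k$ and bound the mean of each term. We use that $p_k$ is the conditional expectation, given $W_k$, of the empirical measure of $S_1,\dots,S_{n-k}$. These are at least $n/2$ independent draws from $P$. Note also that $\mathrm{TV}(P,Q)\le\tau$ and $P\le(1+2\tau)Q\le2Q$.

*The supremum.* Over a class of Vapnik–Chervonenkis dimension at most $d$, the mean uniform deviation of an empirical measure of size $n'$ is at most an absolute constant times $\sqrt{d/n'}$ [Devroye and Lugosi, 2001, Chapters 3 and 4]. This applies to $\mathscr V$. By Jensen's inequality, the supremum has mean at most $C_1\sqrt{d/n}+\tau$.

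*The term $\chi$.* Each $\hat\nu$ is the $p_k$-mean of a counting function $0\le N\le\ell^3$. Its variance is at most $2P(N^2)/n\le4L^3Q(N)/n$. Its bias satisfies
$$
-\min\{\tau,Q(N)\}\le P(N)-Q(N)\le2\tau Q(N),
$$
and $Q(N)\le L^3$. There are at most $2d$ terms in $\chi$, so $\mathbb E\chi\le10dL^3/n$.

*The term $\Delta$.* Let $\mu$ be the law of $(S_1,S_2)$ given $W_k$. In $\mathscr H_A(\mu)$, the terms whose four sentences lie in $\mathscr D$ correspond to exchanges that are always accepted. By (3.2), their sum has mean at most $h/t$. In any other non-zero term, one pair lies in $\mathscr D^2$ and has total length greater than $L$. These terms have mean sum at most $4L^4P(\ell>L/2)\le8L^4\tau$.

Now $\mathscr H_A(\mu)^{1/2}$ is a seminorm of $\sqrt\mu$, bounded by $2L^2$ times its $\ell^2$ norm. Moreover $\|\sqrt\mu-\sqrt{p_k\otimes p_k}\|_2^2$ is at most the relative entropy of $\mu$ with respect to $p_k\otimes p_k$. Therefore
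$$
\mathbb E\,\mathscr H_A(p_k\otimes p_k)^{1/2}\le\sqrt{h/t+8L^4\tau}+2L^2\sqrt{I_{k+1}-I_k}.
$$

Collecting these bounds, and using $|D|\le d$, we find
$$
T_k\le C_1\sqrt{d/n}+R\Bigl(\sqrt{I_{k+1}-I_k}+\frac1n\Bigr),\qquad R=(dL)^{C_2}, \tag{5.5}
$$
where $C_1$ and $C_2$ are absolute constants. We may assume that $R\ge\max\{h+2,C_1\sqrt d\}$.

We use (5.5) twice. Let $k_0=\lfloor n/4\rfloor\ge n/8$. Some $k$ in $[k_0,2k_0)$ has $I_{k+1}-I_k\le8h/n$, so that
$$
T_{k_0}\le T_k\le5R^{3/2}n^{-1/2}.
$$
Fano's inequality, applied to a maximal coupling, shows that two laws on $\mathscr D$ at distance $T$ have entropies differing by at most $hT+2\sqrt T$. Since $I_{k_0}$ is the mean difference between the entropies of $P$ and $p_{k_0}$,
$$
I_{k_0}\le(h+2)\sqrt{T_{k_0}}\le3R^2n^{-1/4}.
$$
So some $k<k_0$ has $I_{k+1}-I_k\le24R^2n^{-5/4}$, and (5.5) now gives
$$
T_0\le T_k\le C_1\sqrt{d/n}+6R^2n^{-5/8}.
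$$
The last term is at most $n^{-1/2}$ when $n\ge(6R^2)^8$. With the first point of Lemma 3.1, this proves case (a).

In case (b), we apply Lemma 5.2 to derivation trees. Then $Y_A$ is the set of trees with root $A$, and $X_A$ is the set of trees with one hole labelled $A$. The operator $\alpha$ is grafting, $y_1y_2$ is the tree obtained by joining two trees under the rule considered, and length is the number of leaves. Identity (2.1) and the counting facts hold for trees, so the proof of the lemma is unchanged.

Attach to each $S_i$, independently, a tree drawn from its conditional law given the sentence. These trees are i.i.d., and the first $n-k$ are exchangeable given $W_k$. Their conditional densities are the functions $f_k$ of the sentences. Thus $T_k$ and the mutual informations do not change, and neither do the bounds on the supremum and on $\chi$.

It remains to check the use of (3.2). Group the terms of $\mathscr H_A(\mu)$ whose four trees have length at most $L$ according to their strings $(x,y,x',y')$. Let $w$ be as in (4.1), with $\mathscr L=\{1,\dots,L\}$. In each group, the squared difference of $\sqrt{f_k}$ has coefficient
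$$
w(x,y)\,w(x',y')=w(x,y')\,w(x',y).
$$
As $w\le m$ on these four occurrences, this coefficient is at most the Metropolis value of $M(x,y,x',y')$. So (3.2) applies, and the rest of the proof is the same. ∎

### 5.2 Selecting the substitute sets

Assume now that $Q$ falls under case (a) and that the $Y_A$ are Markov substitute sets on the whole domain $D^+$. Nothing is known about $Q$ except a sample and two margins.

Write $y\equiv y'$ when $Q(\alpha(\cdot,y'))$ is a positive multiple of $Q(\alpha(\cdot,y))$. This equivalence relation is compatible with concatenation. For substrings of the language, it holds exactly when
$$
\partial_Q(y,y')=\sup_{x,x'}\bigl|Q(\alpha(x,y))Q(\alpha(x',y'))-Q(\alpha(x,y'))Q(\alpha(x',y))\bigr|
$$
vanishes. We say that $Q$ has *margins* $0<\gamma\le\rho$ if two conditions hold.

- Every rule is used in a parse of some sentence of probability at least $2\rho$.
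- For any substrings $y,y'$ of sentences of probability at least $\rho/2$, either $\partial_Q(y,y')=0$ or $\partial_Q(y,y')\ge\gamma$.

Every such $Q$ has some margins, because each condition involves finitely many strings.

Take two independent samples of size $n$ from $Q$, and let $\overline Q$ be the empirical measure of the first. Let $\mathscr K$ be the set of substrings of the sentences with $\overline Q(s)\ge\rho$. Join $y,y'\in\mathscr K$ when $\partial_{\overline Q}(y,y')<\gamma/2$, and let $[y]$ be the connected component of $y$. As in [Clark, 2006; Clark and Eyraud, 2007], form the grammar with rules
$$
[y_1y_2]\to[y_1][y_2]\quad(y_1y_2\in\mathscr K),\qquad [w]\to w\quad(w\in\mathscr K\cap D).
$$
Run the dynamics on the second sample. Accept an exchange when the two expressions derive from a common non-terminal of this grammar and both new sentences have length at most $L$.

**Proposition 5.3.** *Under (5.1), this estimator satisfies*
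$$
\mathbb E\,\mathrm{TV}(\widehat P_t,Q)\le C\sqrt{d/n}+\frac1n+2e^{-n\gamma^2/128}.
$$
*With $t=n^2$, a draw from $\widehat P_t$ uses no oracle, and takes expected time polynomial in $L$ and the total length of the samples.*

*Proof.* Enumerate $D^+$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds by $2e^{-2nz^2}$ the probability that the empirical distribution function deviates somewhere by $z$ or more [Massart, 1990]. So $\sup_s|\overline Q(s)-Q(s)|<\gamma/8$, except with probability $2e^{-n\gamma^2/128}$.

On this event, $|\partial_{\overline Q}-\partial_Q|<\gamma/2$. The sentences retained include all those of probability at least $2\rho$, and none of probability less than $\rho/2$. The components are therefore the classes of $\equiv$ in $\mathscr K$. By induction, every string derived from $[y]$ is equivalent to $y$. By (2.1), our rule is then an acceptance rule for $P$.

By the first margin condition, each $Y_A$ meets $\mathscr K$, and it does so within a single class $[A]$. By the same condition, each rule $A\to B_1B_2$ or $A\to w$ gives a rule $[A]\to[B_1][B_2]$ or $[A]\to w$. So $[A]$ derives all of $Y_A$, and our rule is one of those allowed in Theorem 5.1.

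Except with probability $n\tau\le1/n$, the second sample has no sentence longer than $L$. Conditionally on this, it is an i.i.d. sample of $P$, and the theorem applies. Finally, $\partial_{\overline Q}$ involves only contexts present in the sample, and each proposed exchange is decided by context-free parsing. ∎

The selection step never has to decide which classes are true constituents, since Theorem 5.1 allows additional valid exchanges.

## 6 Multi-dimensional extensions

Theorem 3.2 does not depend on the linear order of the words. Let $P$ be a law on $D^{\mathscr I}$, where $\mathscr I$ is a finite set with at least two elements. Let $\mathscr J$ be a family of non-empty subsets of $\mathscr I$ that contains $\mathscr I$ and the singletons.

An occurrence in $s$ is now a pair $(s_{\mathscr I\setminus J},s_J)$ with $J\in\mathscr J$. A cut is given by an ordered partition of a member of $\mathscr J$ into two members. Exchanges take place between occurrences with the same $J$, and $c$ and $\nu$ are the marginal laws of the two parts. Bracketings and $b_K(P)$ are defined as before.

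**Proposition 6.1.** *Theorem 3.2 holds in this setting with $L=|\mathscr J|$.*

*Proof.* We check the counting facts used in the proof. There are $L$ occurrences and at most $L^2$ cuts in a configuration. A context is that of a first child, or of a second child, in at most $L$ ways, and an expression has at most $L$ splittings. Words become pairs made of a site and a value. There are at most $|D|L$ of them and each occurs at most once, so their total contribution is again at most $|D|L\eta/\delta$. Finally, $\log|D^{\mathscr I}|\le h$. ∎

One may take for $\mathscr J$ the rectangles of an image. One may also take the unions of a bounded number of intervals, which allows discontinuous constituents. With unions of at most two intervals, the copy language of Section 4.3 has $b_2(P)=0$: bracket it by the sets $\{1,\dots,j\}\cup\{k+1,\dots,k+j\}$, the pairs $\{j,k+j\}$ and the singletons.

## 7 Conclusion

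The exchange symmetry of Markov substitute processes gives a polynomial time estimator that is rate optimal for context-free models. It requires no energy function and no partition function. With the Metropolis rule it requires no grammar either, only the existence of constituents.

When an ambiguous grammar is given, almost uniform sampling took quasi-polynomial time [Gore et al., 1997] until the work of [Meel and de Colnet, 2026]. Corollary 4.2 replaces the grammar by examples and membership queries. The accuracy criterion is that of [De et al., 2015; Kalavasis et al., 2026], but our generator queries an oracle while it runs. It does not output a recognizer for the language, a task that is cryptographically hard in the distribution-free setting [Angluin and Kharitonov, 1995].

Convergence rates for recombination were known for product measures [Rabani et al., 1998] and for spin systems at high temperature [Caputo and Sinclair, 2023]. Those results allow any initial law. Ours start from a sample, and in return allow hard constraints and interactions of any strength. Starting a chain from data was studied in [Koehler et al., 2024], with a sample size proportional to the number of slow modes. For word by word resampling, that number is already exponential for a product of independent blocks that each take two distant values.

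Learning context-free grammars from positive data under separation or anchoring assumptions is the subject of [Clark, 2006; Shibata and Yoshinaka, 2016; Clark and Fijalkow, 2020]. Our selection step follows this line. What Proposition 5.3 adds is the estimation of the distribution at the optimal rate, for grammars that may be ambiguous.

Two limitations remain. Some margin or some oracle appears unavoidable, since finite automata can encode noisy parities [Kearns et al., 1994]. Also, the polynomials in Theorem 3.2 and in (5.1) have large degree, and we have not tried to optimize them.
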